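# Converting Refuters and Weak Learners to PAC Algorithms with Almost Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A refuter of size $d$ is an algorithm that, on every sequence of $d$ points, distinguishes the labels of a binary target from random labels. For each fixed $\alpha>0$ we give a polynomial-time conversion of a refuter to a PAC algorithm using $O(\frac1\epsilon(d^{1+\alpha}\log^2\frac2\epsilon+\log\frac1\delta))$ examples. Earlier conversions are cubic in $d$. Consequently, a distribution-free weak learner with $m$ examples and advantage $\gamma$ can be boosted in polynomial time with $(m/\gamma)^{1+\alpha}$ in place of the usual $m/\gamma^2$. Up to the factor $(m/\gamma)^\alpha$, this answers a question of Blanc, Hayderi, Koch and Tan. The running time has degree $O(1/\alpha)$, and the final hypothesis calls the given algorithm whenever it is evaluated.

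## 1 Introduction

Many PAC algorithms are obtained by converting an algorithm of another kind, and one would like the conversion to waste few examples. For algorithms making $Q$ Equivalence queries this has been achieved. Angluin's simulation [Ang87] was made linear in $Q$ by Littlestone [Lit89]. Schuurmans and Greiner [SG95], and then Gavaldà [Gav08], brought the leading term of the expected sample size down to $Q/\epsilon$.

The conversions that apply to all efficiently learnable classes lose much more. Boosting [Sch90, Fre95] turns a weak learner with $m$ examples and advantage $\gamma$ into an accurate learner with about $m/\gamma^2$ examples. Blanc, Hayderi, Koch and Tan [BHKT24] observed that $O(m/\gamma)$ examples suffice if time is unlimited, and that this many can be necessary. In their Remark 2.1 they asked whether an efficient booster can match this, or whether there is a computational-statistical gap. (The tight $1/\gamma^2$ bound of [LR22] concerns a different parameter, the VC dimension of the weak hypotheses.)

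Vadhan [Vad17] showed that efficient learning is equivalent to efficient *refutation*, that is, telling correct labels from random ones; see [KL18] for an agnostic version. A learner with $m$ examples gives a refuter with $O(m)$ examples. So does an algorithm making $m$ Equivalence queries: run it along the sequence and count its mistakes. In the other direction, a refuter with $d$ examples gives advantage $\Omega(1/d)$ by a hybrid argument, so boosting uses about $d^3$ examples. Daskalakis and Golowich [DG24] likewise obtained a bound cubic in the VC dimension for learning a class, possibly of partial concepts, from an oracle that only says whether a sample is consistent.

Here we reduce the exponent 3 to $1+\alpha$, for any fixed $\alpha>0$. Since a weak learner gives a refuter of size $O(m/\gamma)$, the gap asked about in [BHKT24] is smaller than every power of $m/\gamma$.

The method has two parts. First we turn the refuter into a strategy that, like an Equivalence-query algorithm, changes state only on counterexamples and receives fewer than $d$ of them. It may have an opinion on very few points, but its opinions are nearly always right. Then we apply this strategy repeatedly to one sample, in such a way that the label of a point has almost no effect on the process until that point is predicted.

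Several ingredients are borrowed. Random completions of a sample appear in the hybrid argument [Yao82] and in weak learning from a consistency oracle [HW95]. The stability of counterexample-driven algorithms is used in [BHMZ20]. The second part combines the exponential mechanism [MT07], average leave-one-out KL stability [FS18], stability through subsampling [Bla23], and the extraction of a maximal core, as in proofs of the sunflower lemma [ALWZ21].

## 2 The Algorithm

Let $c:X\to\{-1,1\}$ be the unknown target. A *refuter of size $d$* for $c$ is a randomized algorithm $R$ such that, for all $x_1,\dots,x_d\in X$, repetitions allowed:

- **(R1)** $R$ accepts $(x_i,c(x_i))_{i\le d}$ with probability at least $2/3$;
- **(R2)** $R$ accepts $(x_i,u_i)_{i\le d}$ with probability at most $1/2$, where the $u_i$ are independent uniform signs.

We count a call to $R$, with random bits that we supply, as one step. Copying a point is also one step.

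Fix $\alpha\in(0,1)$. Constant factors in asymptotic notation may depend on $\alpha$, and on nothing else. A refuter can ignore extra examples, so we assume that $d$ exceeds a sufficiently large constant depending on $\alpha$. Set

$$k=\lceil 9/\alpha\rceil+1,\qquad N=\lceil d^{1+\alpha}\rceil,\qquad p=d^{-\alpha/2},\qquad \Lambda=d^{\alpha/(4k)},$$

$$\theta=\Lambda p,\qquad \beta=(k+2)\log_2(2N),\qquad g=2^{-k}/(8k).$$

Note that $\theta\le d^{-\alpha/3}$, so $\theta^{k-1}\le d^{-3}$.

Our main task is to predict one of $N$ labels from the others with constant advantage. Fix arbitrary points $x_1,\dots,x_N$. A *literal* is a pair $z=(i,b)$ with $i\in[N]$ and $b\in\{-1,1\}$. It stands for the example $(x_i,b)$, its *index* is $i$, and it is *true* if $b=c(x_i)$. A *pool* is a set $P\subseteq[N]$ with $|P|>N/2$. The following definitions are relative to a pool $P$, and all their indices lie in $P$.

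Let $\sigma$ be a sequence of at most $d$ literals with distinct indices. Complete it to length $d$ by repeatedly appending a uniformly random literal with an unused index, and let $a(\sigma)$ be the probability that $R$ accepts the result. Let $\tilde a(\sigma)$ be an estimate of $a(\sigma)$ from $O(d^3\log N)$ independent trials. There are at most $(2N+1)^d$ sequences, so by Hoeffding's inequality we can ensure that, with probability at least $1/2$,

$$|\tilde a(\sigma)-a(\sigma)|\le \frac1{64d}\quad\text{for all }\sigma. \tag{1}$$

An entry of the table $\tilde a$ is computed only when first needed, and is then stored. For a literal $z$ whose index is not in $\sigma$, put

$$\Delta(\sigma,z)=\max\Big\{0,\ \tilde a(\sigma)-\tilde a(\sigma z)+\frac1{8d}\Big\}$$

if $|\sigma|<d$, and $\Delta(\sigma,z)=0$ if $|\sigma|=d$. We read $\Delta(\sigma,z)$ as the confidence of state $\sigma$ that $z$ is false. An example $z$ with $\Delta(\sigma,z)>0$ is thus a counterexample, and procedure `veto` in Figure 1 appends it to the state.

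> **Procedure** `veto`$(A,z)$, where $A$ is a set of literals and all indices in $A$ and $z$ are distinct
>
> 1. Start a fresh table $\tilde a$, and let $\sigma$ be empty.
> 2. Put $A\cup\{z\}$ in uniformly random order.
> 3. For each $z'$ that precedes $z$, in this order: if $\Delta(\sigma,z')>0$, set $\sigma:=\sigma z'$.
> 4. Return $\Delta(\sigma,z)/2$.

*Figure 1: Procedure `veto`*

The returned value lies in $[0,1]$. Let $v(A,z)$ be its expectation.

A *pattern* is a pair $(K,z)$, where $z$ is a literal, $K$ is a set of at most $k-1$ literals, and all their indices are distinct. These literals need not be true. There are at most $(2N)^k$ patterns. Let $A$ contain the true literal of each index of $P$ outside the pattern, independently with probability $p$, and define

$$F(K,z)=E_A[v(A\cup K,z)],\qquad s(K,z)=\theta^{|K|}F(K,z).$$

We call $s(K,z)$ the *score*. It does not depend on the labels of the pattern's own points. We will see that a nearly maximal score also depends little on each other label, because an influential literal could be added to $K$ to raise the score.

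Algorithm `Play`, in Figure 2, draws patterns and bets that they contain a false literal. To *bet $u$ against* $(i,b)$ means to set $B_i:=-ub$, which gains $c(x_i)B_i$. Given a set $O\subseteq P$ of opened indices, a pattern $(K,z)$ is *eligible* if the index of $z$ is not in $O$ and every literal of $K$ with index in $O$ is true.

> **Algorithm** `Play`
>
> Set $P:=[N]$ and $B_i:=0$ for all $i$. While $|P|>N/2$, run the following *phase*.
>
> 1. Set $O:=\emptyset$.
> 2. Make one *move*:
>    - Draw an eligible pattern $(K,z)$ with probability proportional to $\max\{s(K,z),d^{-3}\}^\beta$.
>    - Let $z_1,\dots,z_r$ be the literals of $K\cup\{z\}$ with indices outside $O$, in order of index.
>    - For $t=1,\dots,r$: if $z_1,\dots,z_{t-1}$ are all true, bet $2^{t-k}$ against $z_t$.
>    - Add these $r$ indices to $O$. The move is *lost* if $z_1,\dots,z_r$ are all true.
> 3. If $O\ne P$ and more than a fraction $2^{-k-1}$ of this phase's moves were lost, go to 2.
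> 4. Set $P:=P\setminus O$.

*Figure 2: Algorithm `Play`*

`Play` uses all the labels to compute scores. The actual predictor is a variant, `Play`$_j$, which differs in two ways:

- It never puts index $j$ in the random set $A$. We write $F_j$ and $s_j$ for the resulting quantities.
- It stops and outputs $B_j$ as soon as that value is settled.

Thus `Play`$_j$ uses the point $x_j$, but never reads $c(x_j)$.

We prove three properties.

**Theorem 1 (Advantage).** *If $R$ is a refuter of size $d$ for $c$, then for all $x_1,\dots,x_N\in X$,*

$$\frac1N\sum_{j=1}^N c(x_j)\,E[\text{output of }\mathtt{Play}_j]\ \ge\ 3g.$$

**Theorem 2 (Running time).** *Given the points and all labels except the $j$th, the output of `Play`$_j$ can be sampled, within total variation distance $g/2$, in $d^{O(1/\alpha)}$ steps.*

Since $g$ is a constant, ordinary boosting now costs little.

**Theorem 3 (Sample size).** *For every fixed $\alpha>0$ there is an algorithm with the following property. Given $\epsilon,\delta\in(0,1)$ and a refuter of size $d$ for $c$, and for any distribution on $X$, it draws*

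$$O\left(\frac1\epsilon\Big(d^{1+\alpha}\log^2\frac2\epsilon+\log\frac1\delta\Big)\right)$$

*examples and, with probability at least $1-\delta$, outputs a hypothesis of error at most $\epsilon$. Both training and evaluation of the hypothesis call the refuter, and take $d^{O(1/\alpha)}\,\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ steps.*

**Corollary 4.** *The conclusion of Theorem 3 holds in each of the following cases, with calls to the given algorithm or oracle in place of calls to the refuter.*

1. *With $d=\lfloor m/(2\gamma)\rfloor+1$, given a weak learner that, for every distribution, uses $m$ examples and has error at most $1/2-\gamma$ with probability at least $2/3$. Evaluating a weak hypothesis counts as one step.*
2. *With $d=2V+1$, given a yes/no consistency oracle for a class of partial binary concepts that has VC dimension $V$ and contains $c$. Here $X$ is the set on which $c$ is defined.*

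We use the chain rule for the relative entropy $\mathrm{KL}$, and three other standard facts:

- **(E1)** If $|\phi|\le1$, then $|E_\mu\phi-E_{\mu'}\phi|\le\sqrt{2\,\mathrm{KL}(\mu\|\mu')}$. This is Pinsker's inequality.
- **(E2)** If $\mu$ is a product measure, then $\mathrm{KL}(\mu'\|\mu)$ is at least the sum of the relative entropies of the marginals.
- **(E3)** For Bernoulli laws, $\mathrm{kl}(r,p)\ge(r-p)^2/(2\max\{r,p\})$. This follows from Taylor's theorem, as the second derivative in $r$ is $1/(r(1-r))$.

## 3 Proof of Theorem 1

We state three lemmas and deduce the theorem. Their proofs close the section.

Write $\pi(z)=F(\emptyset,z)$. The first lemma says that true literals receive only a fraction $O(d^{-\alpha/2})$ of the total weight of the vetoes.

**Lemma 1.** *For every pool,*

$$\sum_{z\text{ true}}\pi(z)\le\frac1p\qquad\text{and}\qquad\sum_{z}\pi(z)\ge\frac{N}{128\,d}.$$

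Call a move a *slip* if its pattern has less than half the largest score of an eligible pattern. This notion is used only in the analysis. It always refers to the scores $s$, even in a run of `Play`$_j$.

**Lemma 2.** *At every move not preceded by a slip, some eligible pattern has score at least $d^{-2}$. A phase without slips ends with at most a fraction $2^{-k-1}$ of its moves lost.*

**Lemma 3.** *Fix a history without slips after which another move is due. Let $\nu$ be the law of the next pattern in `Play`, and for $j\in P\setminus O$ let $\nu_j$ be its law in `Play`$_j$. Then a slip has probability at most $(2N)^{-2}$ under $\nu$, and*

$$\sum_{j\in P\setminus O}\mathrm{KL}(\nu\|\nu_j)=O\Big(\frac{\log^3d}{\Lambda}\Big).$$

Consider first the gain of `Play`. The stakes within a move double, so a move that is not lost gains exactly $2^{1-k}$, and a lost move gains at least $2^{1-k}-2$. By Lemma 2, a run without slips gains on average at least $2^{-k}$ per move. It opens at least $N/2$ indices, at most $k$ per move. Hence in such a run

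$$\sum_j c(x_j)B_j\ \ge\ 2^{-k}\,\frac{N}{2k}=4gN. \tag{2}$$

There are at most $N$ moves, so by Lemma 3 `Play` slips with probability at most $1/N$.

Define the *$j$-record* of a run as its sequence of patterns, up to and including the first that contains index $j$ or is a slip. If there is no such pattern, it is the whole sequence. Let $\phi_j=-1$ if the record ends in a slip, and $\phi_j=c(x_j)B_j$ otherwise. With the labels fixed, $\phi_j$ is the same function of the $j$-record in both algorithms.

Let $\rho_j$ and $\rho'_j$ be the laws of the $j$-record in `Play` and in `Play`$_j$. By (2),

$$\frac1N\sum_j E_{\rho_j}[\phi_j]\ \ge\ 4g-\frac2N. \tag{3}$$

By the chain rule, $\mathrm{KL}(\rho_j\|\rho_j')$ is the expectation under `Play` of the sum of $\mathrm{KL}(\nu\|\nu_j)$ over the moves of the $j$-record. At each such move there has been no earlier slip, and $j\in P\setminus O$. Summing over $j$ and applying Lemma 3 to each of the at most $N$ moves, we obtain

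$$\frac1N\sum_j\mathrm{KL}(\rho_j\|\rho'_j)=O\Big(\frac{\log^3d}{\Lambda}\Big). \tag{4}$$

In `Play`$_j$, the product of $c(x_j)$ and the output is always at least $\phi_j$. By (3), (4), (E1) and concavity of the square root, the average in Theorem 1 is at least

$$4g-\frac2N-O\Big(\sqrt{\log^3 d/\Lambda}\Big).$$

This is at least $3g$ for large $d$, which proves Theorem 1.

**Proof of Lemma 1.** We realize all the $\pi(z)$ in one experiment. Draw a table $\tilde a$. Independently for each $i\in P$, choose a uniform time $t_i\in[0,1]$, and declare $i$ *active* with probability $p$. Feed the true literals of the active indices, in order of time, to the update rule in line 3 of `veto`. Let $\sigma(t)$ be the state just before time $t$, and let $\sigma^i(t)$ be the corresponding state when $i$ is omitted. For a literal $z$ with index $i$,

$$\pi(z)=\tfrac12\,E[\Delta(\sigma^i(t_i),z)]. \tag{5}$$

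Literals that are fed but not appended have $\Delta=0$. So the values of $\Delta$ met on the way to any state $\sigma$ telescope, and their sum is

$$\tilde a(\emptyset)-\tilde a(\sigma)+\frac{|\sigma|}{8d}\ \in\ [0,\,9/8]. \tag{6}$$

Now $\sigma^i(t_i)=\sigma(t_i)$, and this state and the table are independent of whether $i$ is active. By (5) and (6),

$$p\sum_{z\text{ true}}\pi(z)=\frac12\,E\sum_{i\text{ active}}\Delta\big(\sigma(t_i),(i,c(x_i))\big)\le1.$$

This is the first inequality.

For the second, suppose that (1) holds. By (R2) we have $a(\emptyset)\le1/2$. Since (6) is nonnegative, every state $\sigma$ that is reached satisfies

$$a(\sigma)\le\frac12+\frac18+\frac1{32}<\frac23.$$

All its literals are true, so (R1) implies $|\sigma|<d$. The average of $a(\sigma z)$ over the $2(|P|-|\sigma|)$ literals $z$ with unused index is exactly $a(\sigma)$. Therefore the average of $\Delta(\sigma,z)$ over these literals is at least $\frac1{8d}-\frac1{32d}\ge\frac1{16d}$.

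The process $\sigma^i(\cdot)$ does not depend on $t_i$, so in (5) we may replace every $t_i$ by a single independent uniform time $t$. If $i$ does not occur in $\sigma(t)$, it has caused no update, and so $\sigma^i(t)=\sigma(t)$. We keep only these indices and only the event (1), since all other terms are nonnegative. This gives

$$\sum_z\pi(z)\ \ge\ \frac12\cdot\frac12\cdot\frac{2(|P|-d)}{16d}\ \ge\ \frac{N}{128\,d},$$

using $|P|>N/2$ and $d\le N/4$. ∎ (Lemma 1)

**Proof of Lemma 2.** The pool and all the scores are constant during a phase. Literals with $\pi(z)<d^{-2}$ contribute at most $2N/d^2\le N/(256d)$ to $\sum_z\pi(z)$. Divide the other literals into $O(\log d)$ dyadic ranges of $\pi$. By Lemma 1, there is $\lambda\ge d^{-2}$ such that the number $H$ of indices having a literal with $\pi(z)\ge\lambda$ satisfies

$$\lambda H=\Omega(d^\alpha/\log d). \tag{7}$$

Before each of the first $\lceil H/k\rceil$ moves of the phase, fewer than $H$ indices are open. At each of these moves, then, some pattern $(\emptyset,z)$ of score at least $\lambda$ is eligible.

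Suppose that one of these moves is lost and is not a slip, and let $(K,z)$ be its pattern. Then $z$ and all literals of $K$ are true. The random set defining $\pi(z)$ contains $K$ with probability $p^{|K|}$, so

$$\pi(z)\ \ge\ p^{|K|}F(K,z)=\Lambda^{-|K|}s(K,z)\ \ge\ \frac{\lambda}{2\Lambda^k}.$$

Different moves have different literals $z$. By the first inequality of Lemma 1 and by (7), the number of such moves is at most

$$\frac{2\Lambda^k}{p\lambda}=\frac{2d^{3\alpha/4}}{\lambda}=O(H\,d^{-\alpha/4}\log d)\ \le\ 2^{-k-1}\,\frac Hk$$

for large $d$. So, unless a slip occurs, the required fraction of lost moves is attained by move $\lceil H/k\rceil$ at the latest. The pool cannot be exhausted before that move. Both claims follow. ∎ (Lemma 2)

**Proof of Lemma 3.** Let $s^*$ be the largest eligible score. By Lemma 2, $s^*\ge d^{-2}$. A pattern that causes a slip has weight at most $(s^*/2)^\beta$, so the probability of a slip is at most $(2N)^k2^{-\beta}=(2N)^{-2}$.

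Let $j\in P\setminus O$, and write $y_j=(j,c(x_j))$ for its true literal. If $j$ occurs in the pattern $(K,z)$, then $F_j(K,z)=F(K,z)$. Otherwise

$$F(K,z)=(1-p)\,F_j(K,z)+p\,F(K\cup\{y_j\},z), \tag{8}$$

where $F$ is defined by the same formula for sets of any size. Put

$$\ell_j(K,z)=\beta\,\ln\frac{\max\{s(K,z),d^{-3}\}}{\max\{s_j(K,z),d^{-3}\}}.$$

By (8), $\ell_j\ge\beta\ln(1-p)\ge-1$ for large $d$. Since $e^{-\ell}\le1-\ell+\ell^2$ for $\ell\ge-1$,

$$\mathrm{KL}(\nu\|\nu_j)=E_\nu[\ell_j]+\ln E_\nu[e^{-\ell_j}]\ \le\ E_\nu[\ell_j^2].$$

It remains to bound $E_\nu\sum_j\ell_j^2$. We always have $|\ell_j|\le3\beta\ln d$. Slips therefore contribute at most $(2N)^{-2}N(3\beta\ln d)^2$, which is within the claimed bound.

Fix an eligible pattern $(K,z)$ with $s(K,z)\ge s^*/2$, and abbreviate $F=F(K,z)$. Then $F\ge d^{-2}/2$. Also $|K|\le k-2$, because $\theta^{k-1}\le d^{-3}<s^*/2$.

Let $\mu$ be the product law of the set $A$ in the definition of $F$, and define a second probability distribution by

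$$\mu'(A)=\mu(A)\,v(A\cup K,z)/F.$$

Its density with respect to $\mu$ is at most $1/F$, so $\mathrm{KL}(\mu'\|\mu)\le\ln(2d^2)$. For $j\in P\setminus O$ outside the pattern, let

$$r_j=\Pr_{\mu'}[y_j\in A]=p\,F(K\cup\{y_j\},z)/F.$$

The pattern $(K\cup\{y_j\},z)$ is eligible, so its score is at most $s^*\le2s(K,z)$. This gives

$$r_j\le 2p/\theta=2/\Lambda.$$

For large $d$ we also have $p\le2/\Lambda\le1/2$. By (E3) and then (E2),

$$\sum_j(r_j-p)^2\ \le\ \frac4\Lambda\sum_j\mathrm{kl}(r_j,p)\ \le\ \frac4\Lambda\ln(2d^2).$$

Equation (8) says that $F_j(K,z)/F=(1-r_j)/(1-p)$. Taking the maximum with $d^{-3}$ can only bring two scores closer in ratio, so $|\ell_j|\le2\beta|r_j-p|$. Indices in the pattern have $\ell_j=0$. Hence

$$\sum_j\ell_j(K,z)^2\ \le\ \frac{16\beta^2\ln(2d^2)}{\Lambda}=O\Big(\frac{\log^3d}{\Lambda}\Big).$$

∎ (Lemma 3)

## 4 Proofs of Theorems 2 and 3 and Corollary 4

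**Proof of Theorem 2.** A call to `veto` reads $O(N)$ entries of $\tilde a$, so it takes $\mathrm{poly}(d)$ steps. Each $F_j(K,z)$ is thus the mean of a $[0,1]$-valued variable that we can sample in $\mathrm{poly}(d)$ steps without knowing $c(x_j)$.

At every move, estimate $F_j$ for all eligible patterns to additive error $d^{-3}/(\beta N^2)$. By Hoeffding's inequality, $\mathrm{poly}(d)$ samples per pattern make all the estimates of the run this accurate, except with probability $1/N$. Because scores are truncated below at $d^{-3}$, every weight is then correct within a factor $1+O(N^{-2})$.

Each draw is therefore within total variation distance $O(N^{-2})$ of the exact one, and the whole run is within $O(1/N)$. Finite-precision arithmetic and sampling can be accommodated in the same bound, which is at most $g/2$ for large $d$. The number of steps is at most $N(2N)^k\,\mathrm{poly}(d)=d^{O(1/\alpha)}$. ∎ (Theorem 2)

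**Proof of Theorem 3.** We may assume $\alpha<1$. Given $N-1$ labelled examples and a string of random bits, define a hypothesis $h$ as follows. On input $x$, insert $x$ at a uniformly random position $j$ and run the algorithm of Theorem 2. If its output is $B$, return $1$ with probability $(1+B)/2$, and $-1$ otherwise. All random choices are read from the given string, so $h$ is a deterministic function.

Suppose that the examples and $x$ are drawn independently from any one distribution. The $N$ points are then independent of $j$, so Theorems 1 and 2 give $E[c(x)h(x)]\ge2g$. Since a correlation is at most 1,

$$\Pr_h\big[\,E_x[c(x)h(x)]\ge g\,\big]\ \ge\ g. \tag{9}$$

The rest is the usual combination of boosting by resampling [Fre95] with sample compression [LW86]. Draw $M$ examples, and set

$$T=\lfloor 2g^{-2}\ln M\rfloor+1,\qquad J=\lceil g^{-1}\ln(2T/\delta)\rceil.$$

In round $t\le T$, give each example $x$ a weight proportional to $\exp(-g\,c(x)\sum_{u<t}h_u(x))$. Make $J$ attempts. Each builds a hypothesis from a fresh random string and $N-1$ examples resampled according to these weights. Let $h_t$ be the first one whose weighted correlation with $c$ is at least $g$. By (9), all rounds succeed with probability at least $1-\delta/2$.

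Each successful round multiplies the total unnormalized weight by at most $\cosh g-g\sinh g\le e^{-g^2/2}$. After $T$ rounds this weight is below 1, so the majority vote of $h_1,\dots,h_T$ is correct on all $M$ examples.

Condition on the $TJ$ random strings, which are independent of the sample. The vote is described by $T$ attempt numbers and $T$ lists of $N-1$ sample positions, so there are at most $(JM^N)^T$ descriptions. Fix one. The probability that it defines a hypothesis of error above $\epsilon$ that is correct on all unlisted examples is at most $e^{-\epsilon(M-NT)}$. By the union bound, it suffices that

$$\epsilon M\ \ge\ NT+T\ln(JM^N)+\ln(2/\delta).$$

For $M\ge\ln(2/\delta)$, the right side is $O(N\log^2M+\log(1/\delta))$. The inequality therefore holds for some

$$M=O\Big(\frac1\epsilon\Big(N\log^2\frac N\epsilon+\log\frac1\delta\Big)\Big).$$

Running the construction with $\alpha/2$ in place of $\alpha$ absorbs the factor $\log^2N$. The time bounds follow from Theorem 2. ∎ (Theorem 3)

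**Proof of Corollary 4.** In each case we exhibit a refuter.

For (1), let the input be $(x_i,b_i)_{i\le d}$. Draw $m$ positions uniformly with replacement, run the weak learner on those examples to obtain $h$, and accept if $\sum_i b_ih(x_i)\ge2\gamma d$. Any computation that exceeds its time bound on wrongly labelled data is stopped and given a default value.

Condition (R1) is the weak-learning guarantee for the uniform distribution on the $d$ positions. For (R2), condition on the drawn positions, their labels, and $h$. These positions contribute at most $m<2\gamma d$ to the sum. The contribution of the others is symmetric about 0, so it is positive with probability at most $1/2$.

For (2), accept if the oracle says that the input is consistent. The accepted labellings of the $2V+1$ positions form a set of VC dimension at most $V$. By Sauer's lemma there are at most $\sum_{i\le V}\binom{2V+1}{i}=2^{2V}$ of them, which is half of all labellings. ∎ (Corollary 4)

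## 5 Final Remarks

The exponent of $d$ in Theorem 3 cannot be smaller than 1. The class of all functions on $V$ points has a refuter of size $2V+1$ and needs $\Omega(V/\epsilon)$ examples [EHKV89]. Moreover, a PAC algorithm using $m$ examples at $\epsilon=1/4$ and $\delta=1/3$ gives a refuter of size $2m+1$. Thus, class by class, polynomial-time refutation and polynomial-time learning at constant accuracy need the same number of examples, up to an arbitrarily small loss in the exponent.

If $\gamma\le m^{-b}$ for a constant $b>0$, Corollary 4(1) gives a boosting overhead of $O(\gamma^{-1-\alpha})$ for every fixed $\alpha>0$, at constant $\epsilon$ and $\delta$. When $\gamma=m^{-o(1)}$, it does not improve on ordinary boosting. It also needs a weak learner for all distributions. For learners that work only on smooth distributions, an overhead of $\tilde\Omega(1/\gamma^2)$ can be unavoidable [BHKT24].

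The interest of Corollary 4(2) lies in partial classes. For total classes the oracle can extend a consistent labelling one point at a time, which gives a simpler route.

Finally, the hypothesis is improper, the labels are binary, and the constants are far from practical. The enumeration of patterns is what makes the degree of the running time grow as $\alpha$ decreases. We do not know whether $O(d)$ examples, or even $d\,\mathrm{polylog}\,d$, suffice in polynomial time at constant accuracy.
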